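# The Price of One-Versus-Rest: Near-Tight Lower Bounds for Private Soft-Margin Learning with Independent Binary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

One-versus-rest (OVR) learning trains a binary model for each of $K$ classes. Every example enters all $K$ training runs, so the usual differential privacy (DP) analysis pays for $K$ compositions. The Distributed DP-Helmet framework introduces a softmax learner to avoid this cost. That leaves open whether a better binary learner or a sharper analysis would have sufficed.

We show that neither suffices. We allow arbitrary binary learners with independent secret coins, combined by argmax, and require only their joint output to be private. For nearly separable data whose dimension and inverse margin are polylogarithmic in $K$, the worst-case sample complexity is $\tilde\Theta(K^{3/2})$ under approximate DP and $K^{2\pm o(1)}$ under pure DP, at constant error and constant $\varepsilon$. Output-perturbed SVMs attain both rates. For exactly separable data we prove the weaker lower bounds $\Omega(K^{4/3})$ and $\Omega(K^{3/2})$, respectively.

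On the same data, $\tilde O(K)$ samples suffice for OVR without privacy and for private joint training. Under approximate DP they also suffice for OVR if the binary learners share a secret random seed.

## 1 Introduction

Private multi-class learning becomes harder as the number of classes grows, and it matters how much of this cost is avoidable. Distributed DP-Helmet (Anonymous) offers two learners for blind averaging. The first trains $K$ SVMs by OVR and, with tight composition, scales its noise by $\sqrt K$. The second trains one softmax layer and has no such factor. In the centralized CIFAR-100 experiment of that work at $\varepsilon=1.18$, they reach accuracies of 1.5% and 52.8%.

Composition is only an upper bound on leakage, and for OVR it can be very loose. A nearest-centroid classifier is an OVR scheme in which each example affects a single model. A class-weighted SVM is far less sensitive to negative examples than to positive ones. Each binary learner also sees all the feature vectors, so it could try to give weight only to those negatives that matter to few other classes. A lower bound has to cover all such strategies.

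**Contribution.** We make three contributions.

**(1) No choice of binary learners avoids the cost of composition.** Consider data with total hinge risk at most $\eta\le\alpha$, in polylogarithmic dimension and with polylogarithmic model norm. An $(\varepsilon,\delta)$-DP OVR scheme with independent secret coins and $\delta\le\varepsilon^2/4$ needs $\Omega\big(\sqrt{\eta/\alpha}\,K^{3/2}/(\varepsilon\alpha)\big)$ samples to reach error $\alpha\le1/4$. For pure DP the exponent is $2-o(1)$ (Thm. 3). The learners may be non-linear, computationally unbounded and centrally run.

**(2) The SVM variant of DP-Helmet has the best exponent among these schemes.** Run centrally and to convergence, it matches the approximate-DP bound up to polylogarithmic factors. The softmax variant needs only $\tilde O(K)$ samples on nearly separable data (Thm. 9).

**(3) A shared secret seed removes the gap.** With such a seed, binary learners that never communicate need only $\tilde O(K)$ samples under approximate DP (Thm. 10). Hence the independence assumption in (1) is necessary.

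## 2 Related Work

Tbl. 1 summarizes our bounds. Without privacy, Rifkin & Klautau (2004) argue that OVR is competitive, and Daniely et al. (2012) compare its estimation and approximation errors with those of other reductions. Our separation holds on data where non-private OVR works well.

**Table 1:** Worst-case sample complexity for constant $\varepsilon<1$ and $\alpha\le 1/4$, with $d$ and $B$ as in Thm. 3 and $\eta=\alpha/(16\ln(8K/\alpha))$. A dash means that we make no claim.

| Learner | No privacy | $(\varepsilon,K^{-3})$-DP | $(\varepsilon,0)$-DP |
|---|---|---|---|
| OVR SVMs (Thm. 9) | $\tilde O(K)$ | $\tilde O(K^{3/2})$ | $\tilde O(K^2)$ |
| **Every OVR scheme of Def. 1 (Thm. 3)** | – | $\tilde\Omega(K^{3/2})$ | $\ge K^{2-o(1)}$ |
| OVR with a secret seed (Thm. 10) | $\tilde O(K)$ | $\tilde O(K)$ | – |
| Joint training (Thms. 9, 10) | $\tilde O(K)$ | $\tilde O(K)$ | $\tilde O(K)$ |

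DP-Helmet and the all-in-one SVM of Park et al. (2025) both motivate joint training by the composition cost of OVR. Their arguments compare upper bounds. Mehta et al. (2022) avoid the cost for least squares by reusing one noisy Gram matrix for all classes, and Thm. 10 follows that idea. Bun et al. (2021) reduce private multi-class learning to learning the bits of the label, which is a different reduction.

Two kinds of lower bound are close to ours. Kairouz et al. (2015) show that composition is tight for worst-case mechanisms, but a learner need not behave like those mechanisms. Fingerprinting codes (Bun et al., 2014) give $\sqrt K$-type bounds against all private algorithms, so they do not by themselves separate OVR from softmax. We know of no earlier lower bound that separates arbitrary private OVR schemes from joint training.

## 3 Preliminaries

### 3.1 Differential Privacy and OVR Schemes

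Features lie in $\mathcal X=\{\pm1/\sqrt d\}^d$ and thus have norm 1. There are $K$ labels. For a label $y$, let $y_k=1$ if $y=k$ and $y_k=-1$ otherwise. The *view* $S^k$ of a dataset $S$ replaces each example $(x,y)$ by $(x,y_k)$.

Datasets are neighbors if they differ in one position. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. Throughout, $0<\varepsilon<1$, and TV denotes total variation distance.

**Definition 1 (OVR scheme).** *An OVR scheme consists of a public random seed $\omega$ and learners $A_1,\dots,A_K$ with mutually independent secret coins. Learner $k$ outputs an arbitrary score function $h_k=A_k(S^k,\omega):\mathcal X\to\mathbb R$. The prediction is $\arg\max_k h_k(x)$, with ties broken by an order that may depend on $\omega$. The scheme is $(\varepsilon,\delta)$-DP if $S\mapsto(h_1,\dots,h_K)$ is $(\varepsilon,\delta)$-DP for every $\omega$.*

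No privacy budget is assigned to individual learners. The model that DP-Helmet releases with SVM_SGD fits Def. 1 for any number of users: $A_k$ comprises all training, noising and averaging for class $k$. Interactive training also fits, provided that each class is trained separately.

**Definition 2 (Configuration).** *For a configuration $\zeta=(K,d,B,\eta,\alpha)$, let $\mathcal P_\zeta$ contain the distributions for which some $f_1,\dots,f_K\in\mathbb R^d$ of norm at most $B$ satisfy*
$$\mathbb E\sum_{k}\max\{0,\,1-y_k\langle f_k,x\rangle\}\le\eta .$$
*An algorithm learns $\zeta$ from $n$ samples if, for every $P\in\mathcal P_\zeta$, its expected classification error after training on $n$ i.i.d. examples from $P$ is at most $\alpha$.*

For $\eta=0$, every class is separated from the rest with margin $1/B$.

## 4 The Price of One-Versus-Rest: Lower Bound

**Theorem 3 (Main Theorem).** *There are constants $c,C>0$ such that, for every sufficiently large $K$, there are $d=O(\log^6K)$ and $B=O(\log^4K)$ with the following property. Let $0<\alpha\le1/4$ and $0\le\eta\le\alpha$, and suppose that an $(\varepsilon,\delta)$-DP OVR scheme learns $\zeta$ from $n$ samples.*

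*(a) If $\delta\le\varepsilon^2/4$, then*
$$n\ge\frac{c}{\varepsilon\alpha}\max\Big\{K^{4/3},\ \sqrt{\eta/\alpha}\;K^{3/2}\Big\}.$$

*(b) If $\delta=0$, then*
$$n\ge\frac{c}{\varepsilon\alpha}\max\Big\{K^{3/2},\ \frac{\eta}{\alpha}\,K^{2-C/\log\log K}\Big\}.$$

The proof is in Appx. E and uses the four lemmas below.

### 4.1 From Joint Privacy to a Shared Budget

For an OVR scheme, define
$$\Delta_k(S,S')=\mathbb E_\omega\,\mathrm{TV}\big(A_k(S^k,\omega),A_k(S'^k,\omega)\big).$$
This quantity depends only on the two views of learner $k$. We call the scheme *$(p,\kappa)$-stable* if all neighbors satisfy two conditions: $\|(\Delta_k)_k\|_p\le\kappa$, and the TV distance between the joint outputs is at most $\kappa$ on average over $\omega$.

Suppose $S$ and $S'$ differ in at most $g$ positions. By the triangle and Hölder inequalities, a stable scheme satisfies, for every nonempty set $L$ of labels,
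$$\frac1{|L|}\sum_{k\in L}\Delta_k(S,S')\le\frac{\kappa g}{|L|^{1/p}}.\tag{1}$$

**Lemma 4 (Shared budget).** *An $(\varepsilon,\delta)$-DP OVR scheme is $(2,2\varepsilon)$-stable if $\delta\le\varepsilon^2/4$, and $(1,2\varepsilon)$-stable if $\delta=0$.*

The proof is in Appx. A. The lemma still allows each example to influence a few learners strongly. Our instance prevents a learner from knowing that it is one of the few.

### 4.2 The Hard Instance

Let $r$ be the largest integer with $2^{r+1}+1\le K$, and set
$$M=2^r,\qquad D=r^6,\qquad q=\lfloor\log_2r\rfloor,\qquad d=2D+2.$$
An *item* is a vector in $\{\pm1\}^D$, whose coordinates are split into $r$ blocks of length $r^5$. A feature vector has the form $(1,e,x_1,x_2)/\sqrt d$, with a flag $e\in\{\pm1\}$ and two *slots* holding items $x_1,x_2$.

We name one label $0$ and name $2M$ others $(s,v)$, for $s\in\{1,2\}$ and $v\in\{\pm1\}^r$. The remaining labels are unused. The *filler* is the example with all coordinates positive and label $0$.

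**Definition 5 (Random instance).** *Fix an integer $1\le m\le M$ and a noise rate $0\le\rho\le1/100$. The following choices are independent, and uniform unless stated otherwise.*

1. *Draw $M$ frequent items $u_1,\dots,u_M$.*
2. *Draw a tuple $J=(j_1,\dots,j_r)$ with one coordinate from each block, and draw $z\in\{\pm1\}^r$. Define $\mathrm{cell}(a)=(z_1a_{j_1},\dots,z_ra_{j_r})$.*
3. *To generate an example, draw a slot $s$, a fresh item $a$, an index $i\in[M]$, and $\xi\sim\mathrm{Bernoulli}(\rho)$. Put $a$ in slot $s$ and $u_i$ in the other slot, and set $e=-1$. The label is $(s,\mathrm{cell}(a))$ if $\xi=0$, and $0$ otherwise.*

*Let $S$ consist of $mM$ such examples, generated by $(s_t,a_t,i_t,\xi_t)_{t\le mM}$. Let $P_S$ draw a uniform example of $S$ with probability $4\alpha$ and the filler otherwise.*

All $o(1)$ terms refer to $K\to\infty$ and are uniform in the other parameters.

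**Lemma 6 (Small hinge risk).** *There is $B=O(r^4)$ such that, for $\rho=\eta/(240\alpha)$, we have $P_S\in\mathcal P_\zeta$ with probability at least $0.9-o(1)$.*

The proof is in Appx. B.

### 4.3 Relabeling the Data

Each of the two items in an example points to a class. The learner to which the frequent item points should yield. To do so, it must recognize that item, which occurs in about $m$ training examples.

Under the true labels, a frequent item lies in the cells of only two learners. However, we can relabel the same features so that it lies in the cells of $T$ learners, by giving each learner its own tuple $J$. These cells overlap, while an example can carry only one label. The next lemma hides the overlaps in the label noise, so that each learner's view has almost its true distribution.

**Lemma 7 (Disjoint copies).** *Let $C$ be a random subset of a set $V$ with $|V|\le mM$. Assume*
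$$\tfrac12M^{-|I|}\le\Pr[I\subseteq C]\le2M^{-|I|}\quad\text{for all }I\subseteq V\text{ with }|I|\le q+1.\tag{2}$$
*Let $\Pi$ arise from $C$ by deleting each element independently with probability $\rho$. For every $T\geq 1$ there are pairwise disjoint random sets $\Pi_1,\dots,\Pi_T\subseteq V$, each within TV distance $\gamma$ of $\Pi$, where*

*(i) one may always take $\gamma=4Tm/M$;*

*(ii) if $T\le\rho M/8$, one may take $\gamma=16m/M+4T(m/M)^{q+1}$.*

The proof is in Appx. C. For $p\in\{1,2\}$, call $m$ *admissible* if $T=m^p$ is at most $M$ and one of the two cases gives $\gamma\le1/100$. Applying (1) to the relabeled data then shows that a learner barely reacts to the frequent item it needs to recognize.

**Lemma 8 (Stable schemes fail).** *If $m$ is admissible, every $(p,1/100)$-stable OVR scheme trained on $S$ has expected training error at least $0.45-o(1)$.*

The proof is in Appx. D.

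## 5 The Price of One-Versus-Rest: Upper Bounds

We first analyze the two objectives of DP-Helmet, with regularizer $\frac\Lambda2\|f\|^2$, minimized exactly on the pooled data. The SVMs may use the hinge loss or the Huber loss with smoothness parameter at most 1. The analysis is a standard combination of stability (Bousquet & Elisseeff, 2002) and output perturbation (Chaudhuri et al., 2011).

**Theorem 9 (Output perturbation).** *Let $\alpha\le1/4$, $0<\delta\le1/2$, $\lambda=\ln(8K/\alpha)$ and $\eta\le\alpha/8$. For suitable $\Lambda$, OVR SVMs learn $\zeta$ from*

- *$O(KB^2/\alpha)$ samples without privacy,*
- *$O\big(K^{3/2}B^2\sqrt{\lambda\ln(1/\delta)}/(\varepsilon\alpha)\big)$ samples under $(\varepsilon,\delta)$-DP,*
- *$O\big(K^2B^2(d+\lambda)/(\varepsilon\alpha)\big)$ samples under $(\varepsilon,0)$-DP.*

*If $\eta\le\alpha/(16\lambda)$, softmax learns $\zeta$ under $(\varepsilon,\delta)$-DP from $O\big(KB^2\lambda^{5/2}\sqrt{\ln(1/\delta)}/(\varepsilon\alpha)\big)$ samples.*

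The proof is in Appx. F. For $\eta=\alpha/8$ and $d,B$ as in Thm. 3, the second bound matches Thm. 3(a) in $K$, $\varepsilon$ and $\alpha$, up to factors polylogarithmic in $K$, $1/\alpha$ and $1/\delta$.

An OVR scheme *with a secret seed* is as in Def. 1, except that $\omega$ is hidden from the attacker and counts toward the randomness in the DP guarantee.

**Theorem 10 (Coordinated learners).** *Let $\alpha\le 1/4$ and $\eta\le\alpha/8$.*

*(a) For $0<\delta\le 1/2$, an $(\varepsilon,\delta)$-DP OVR scheme with a secret seed learns $\zeta$ from $K\cdot\mathrm{poly}(d,\log K,\log(1/\delta),1/\varepsilon,1/\alpha)$ samples.*

*(b) An $(\varepsilon,0)$-DP joint learner learns $\zeta$ from $K\cdot\mathrm{poly}(d,1/\varepsilon,1/\alpha)$ samples.*

The proof is in Appx. G. In (a), the seed lets all learners compute the same private summary of the features, which is then paid for once. Part (b) is the generic private learner of Kasiviswanathan et al. (2011).

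## 6 Limitations & Discussion

**Exactly separable data.** Our bounds match only when a small hinge risk is allowed. For $\eta=0$, the optimal exponent lies in $[4/3,3/2]$ under approximate DP and in $[3/2,2]$ under pure DP. We do not determine it.

**Scope of the lower bound.** Thm. 3 is asymptotic and worst-case, and it uses an inverse margin that grows polylogarithmically with $K$. It does not predict the accuracy on CIFAR-100. It also does not cover joint gradient clipping, noise that is correlated across classes, or decoders other than argmax.

**Scope of the upper bounds.** Thms. 9 and 10 concern centralized training. The algorithms of Thm. 10 are not computationally efficient.

## References

Anonymous. Distributed DP-Helmet: Differentially private non-interactive convex blind averaging. Later version: M. Kirschte, S. Meiser, S. Ardalan, and E. Mohammadi, Private blind model averaging – distributed, non-interactive, and convergent, arXiv:2211.02003.

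R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

M. Bun, M. Gaboardi, and S. Sivakumar. Multiclass versus binary differentially private PAC learning. arXiv:2107.10870, 2021.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NIPS*, 2012.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

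B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. *COLT*, 2025.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40, 2011.

T. Liggett, R. Schonmann, and A. Stacey. Domination by product measures. *Ann. Probab.*, 25, 1997.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

H. Mehta, W. Krichene, A. Thakurta, A. Kurakin, and A. Cutkosky. Differentially private image classification from features. arXiv:2211.13403, 2022.

J. Park, Y. Choi, and J. Lee. Multi-class support vector machine with differential privacy. arXiv:2510.04027, 2025.

R. Rifkin and A. Klautau. In defense of one-vs-all classification. *JMLR*, 5, 2004.

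## A Proof of Lem. 4

It suffices to prove the bounds for fixed $\omega$, since norms are convex. Fix two neighbors. The joint output laws are products $P=\bigotimes_kP_k$ and $Q=\bigotimes_kQ_k$. Privacy gives $\mathrm{TV}(P,Q)\le1-e^{-\varepsilon}+\delta\le2\varepsilon$. Write $\theta_k=\mathrm{TV}(P_k,Q_k)$.

*Pure DP.* Choose events $E_k$ with $P_k(E_k)>0$ and $P_k(E_k)-Q_k(E_k)=\theta_k$. Then $Q_k(E_k)/P_k(E_k)\le1-\theta_k\le e^{-\theta_k}$. Privacy for the event $\prod_kE_k$ gives $\sum_k\theta_k\le\varepsilon$.

*Approximate DP.* For numbers $a\ge b\geq 0$, put $a'=\min\{a,e^\varepsilon b\}$. The function $t\mapsto(\sqrt t-\sqrt b)^2$ has slope at most 1 for $t\ge b$, so
$$(\sqrt a-\sqrt b)^2\le(a-a')+a'(1-e^{-\varepsilon/2})^2\le(a-e^\varepsilon b)_++a\varepsilon^2/4 .$$
Apply this to the densities of $P$ and $Q$, in both orders. Privacy bounds the integral of each positive part by $\delta$. Hence the affinity $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ satisfies
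$$1-\mathrm{BC}(P,Q)\le\delta+\varepsilon^2/4\le\varepsilon^2/2.$$
The affinity is multiplicative over products, and $\mathrm{TV}^2\le1-\mathrm{BC}^2\le-2\ln\mathrm{BC}$. Therefore $\sum_k\theta_k^2\le-2\ln(1-\varepsilon^2/2)\le2\varepsilon^2$. ∎

## B Proof of Lem. 6

Consider three events.

- Any two of the $M+mM\le2M^2$ drawn items have inner product at most $D/(4r)$ in absolute value. By Hoeffding's inequality, this fails with probability at most $4M^4e^{-r^4/32}=o(1)$.
- Every cell contains at most $r$ frequent items. This fails with probability at most $M\binom M{r+1}M^{-r-1}\le2^r/(r+1)!=o(1)$.
- At most a fraction $10\rho$ of the examples have $\xi_t=1$. By Markov's inequality, this fails with probability at most $0.1$.

Assume all three hold. Give unused labels the score $-1$, give label $0$ the score $e$, and give label $(s,v)$ the score
$$g_{s,v}=2-4\,\mathrm{dist}(\mathrm{cell}(x_s),v)-\frac4D\sum_{i:\,\mathrm{cell}(u_i)=v}\langle u_i,x_s\rangle-(2r+2)(1+e),$$
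where dist is Hamming distance. All scores are linear in $(1,e,x_1,x_2)$, with coefficient norm $O(r)$. After normalizing the features, the norm is $O(r\sqrt d)=O(r^4)$.

On the filler, label $0$ scores $1$ and $g_{s,v}\le2+4r-(4r+4)<-1$. So the filler has no hinge loss.

On an example of $S$, label $0$ scores $-1$ and the last term of $g_{s,v}$ vanishes. Inner products between different items contribute at most $1$ in total absolute value. There are three cases.

- If $\mathrm{cell}(x_s)\ne v$, then $g_{s,v}\le2-4+1=-1$.
- If $\mathrm{cell}(x_s)=v$ and $x_s$ is frequent, its inner product with itself contributes $-4$, so again $g_{s,v}\le-1$.
- If $\mathrm{cell}(x_s)=v$ and $x_s$ is fresh, then $g_{s,v}\in[1,3]$.

An example with $\xi_t=0$ thus has no hinge loss, and one with $\xi_t=1$ has total hinge loss at most $4+2=6$. The hinge risk under $P_S$ is at most $4\alpha\cdot10\rho\cdot6=\eta$. ∎

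## C Proof of Lem. 7

Draw independent copies $C_1,\dots,C_T$ of $C$, and let $O_\tau=\bigcup_{\sigma\ne\tau}C_\sigma$. For each $\tau$ we construct a set $N_\tau\subseteq C_\tau$ that, conditionally on $C_\tau$, contains each element independently with probability $\rho$. We then put
$$\Pi_\tau=C_\tau\setminus(N_\tau\cup O_\tau).$$
These sets are pairwise disjoint. The set $C_\tau\setminus N_\tau$ has exactly the law of $\Pi$, so
$$\mathrm{TV}(\Pi_\tau,\Pi)\le\Pr[C_\tau\cap O_\tau\not\subseteq N_\tau].$$
For $1\le j\le q+1$ and $\sigma\ne\tau$, assumption (2) gives
$$\Pr[|C_\sigma\cap C_\tau|\ge j]\le\sum_{|I|=j}\Pr[I\subseteq C]^2\le4(m/M)^j.\tag{3}$$

*(i)* Generate $N_\tau$ with fresh coins, and use (3) with $j=1$ and a union bound over $\sigma$.

*(ii)* We use the standard sequential coupling for domination by a product measure (cf. Liggett et al., 1997). Condition on $C_\tau=A$. If $|A|>M/8$, generate $N_\tau$ with fresh coins. Otherwise, visit the elements $t\in A$ in a fixed order, and at each step reveal which sets $C_\sigma$ with $\sigma\neq\tau$ contain $t$.

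Let $A_{<t}$ be the set of elements visited before $t$. Suppose that each trace $I=C_\sigma\cap A_{<t}$ has size at most $q$. By (2),
$$\Pr[C\cap A_{<t}=I]\ge\Pr[I\subseteq C]-\sum_{t'\in A_{<t}\setminus I}\Pr[I\cup\{t'\}\subseteq C]\ge\tfrac14M^{-|I|}.$$
Given its trace, $C_\sigma$ therefore contains $t$ with probability at most
$$\frac{2M^{-|I|-1}}{M^{-|I|}/4}=\frac8M .$$
The copies are independent, so the conditional probability $\pi$ of $t\in O_\tau$, given everything revealed so far, is at most $8T/M\le\rho$.

Put $t$ into $N_\tau$ if $t\in O_\tau$. Otherwise put it there with probability $(\rho-\pi)/(1-\pi)$, using a fresh coin. Once some trace exceeds size $q$, decide all later elements by fresh $\rho$-coins. Each element then enters $N_\tau$ with conditional probability exactly $\rho$, as required.

The inclusion $C_\tau\cap O_\tau\subseteq N_\tau$ can fail only if $|C_\tau|>M/8$ or some $|C_\sigma\cap C_\tau|\ge q+1$. Since $\mathbb E|C_\tau|\le2m$, the first event has probability at most $16m/M$. By (3), the second has probability at most $4T(m/M)^{q+1}$. ∎

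## D Proof of Lem. 8

Let $\kappa=1/100$ and $T=m^p$. Generate one more example from the same instance, with randomness $(s,a,i,\xi)$, and call it the test example. Exchanging it with a training example preserves the joint law and changes the dataset in one position. By stability,
$$\mathbb E[\text{training accuracy}]\le\Pr[\text{test example is classified correctly}]+\kappa.\tag{4}$$

**Step 1: removing the frequent item.** Let $b=u_i$ and $G=\{t:i_t=i\}$, so that $\mathbb E|G|=m$. Obtain $S^\circ$ from $S$ by replacing $b$, in all examples of $G$, with one new uniform item $b^\circ$. The labels stay the same.

The items $a,b$ are uniform and independent of each other and of $(S^\circ,J,z,s)$. Consequently $s$ is independent of $(S^\circ,J,z,x_1,x_2)$, where $x_1,x_2$ are the slots of the test example.

Let $k_1=(1,\mathrm{cell}(x_1))$ and $k_2=(2,\mathrm{cell}(x_2))$, and write $\bar s=3-s$. If $\xi=0$, a correct prediction requires $k_s$ to beat $k_{\bar s}$ on the test example, with ties broken as in the scheme. After training on $S^\circ$, this has probability exactly $1/2$, by the independence of $s$. The event involves only two learners, whose coins are independent. Thus, after training on $S$,
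$$\Pr[\text{correct}]\le\tfrac12+\rho+\mathbb E\Delta_{k_s}(S,S^\circ)+\mathbb E\Delta_{k_{\bar s}}(S,S^\circ).\tag{5}$$

**Step 2: the learner of the fresh item.** The label $k_s=(s,\mathrm{cell}(a))$ is uniform among $2M$ labels and independent of $(S,S^\circ,G)$. By (1),
$$\mathbb E\Delta_{k_s}\le\kappa m/(2M)^{1/p}\le\kappa.\tag{6}$$

**Step 3: the view of the rival learner.** Condition on
$$\Sigma=\big(u_1,\dots,u_M,\ b^\circ,\ i,\ s,\ (s_t,a_t,i_t)_t\big).$$
This fixes $G$ and all features of $S$ and $S^\circ$. It is independent of $J$, $z$ and the bits $\xi_t$. Define
$$V=\{t:s_t=\bar s\},\qquad C=\{t\in V:a_t\text{ agrees with }b\text{ on }J\}.$$
The rival has label $(\bar s,v)$ with $v=\mathrm{cell}(b)$. In both datasets, its positive examples are $\Pi=\{t\in C:\xi_t=0\}$. Because $z$ is uniform, $v$ is uniform and independent of $\Pi$.

For any $v'\in\{\pm1\}^r$ and $\Pi'\subseteq V$, let $F(v',\Pi')\in[0,1]$ be the value of $\Delta_{(\bar s,v')}$ on the two fixed feature lists when the positive examples are $\Pi'$. Then $\Delta_{k_{\bar s}}(S,S^\circ)=F(v,\Pi)$.

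We claim that $C$ satisfies (2) with probability $1-o(1)$ over $\Sigma$. The probability over $J$ that $I\subseteq C$ is a product of $r$ factors. Each factor is the fraction of coordinates in one block where all $a_t$ with $t\in I$ agree with $b$. For $1\le|I|\le q+1$, the number of these coordinates is binomial with mean $r^52^{-|I|}\ge r^4/2$.

By Chernoff's bound, this number is within a factor $1\pm1/(2r)$ of its mean except with probability $2e^{-r^2/24}$. There are at most $rM^{2(q+1)}=e^{O(r\log r)}$ pairs of a block and a set $I$. A union bound proves the claim, since $(1-\frac1{2r})^r\ge\frac12$ and $(1+\frac1{2r})^r\le2$.

**Step 4: relabeling.** Fix $\Sigma$ such that (2) holds. Take $\Pi_1,\dots,\Pi_T$ from Lem. 7. Independently, draw $v_1,\dots,v_T$ from $\{\pm1\}^r$ uniformly without replacement.

In both feature lists, give the positions in $\Pi_\tau$ the label $(\bar s,v_\tau)$, and give all other positions the label $0$. This is well defined because the sets are disjoint. The resulting datasets differ in at most $|G|$ positions. Stability holds for all datasets, so (1) gives
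$$\frac1T\sum_{\tau}F(v_\tau,\Pi_\tau)\le\frac{\kappa|G|}{T^{1/p}}=\frac{\kappa|G|}m .$$
Each pair $(v_\tau,\Pi_\tau)$ is within TV distance $1/100$ of $(v,\Pi)$. Taking expectations, first given $\Sigma$ and then over $\Sigma$, yields
$$\mathbb E\Delta_{k_{\bar s}}\le\kappa+1/100+o(1).\tag{7}$$

By (4)–(7), the expected training accuracy is at most $\frac12+\rho+3\kappa+\frac1{100}+o(1)\le0.55+o(1)$. ∎

## E Proof of Thm. 3

Take $d$ from Sec. 4.2 and $B$ from Lem. 6, and set $\rho=\eta/(240\alpha)$. Let $p=2$ in part (a) and $p=1$ in part (b). Let $m$ be admissible, and let $A$ be the given scheme. We use padding and resampling as in Bassily et al. (2014; 2019).

**Resampling.** Define an OVR scheme $A'$ on datasets of size $mM$. Its public seed assigns each of $n$ positions independently to a uniform input position with probability $4\alpha$, and to the filler otherwise. It then runs $A$ on the resulting dataset.

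One input position is used $4\alpha n/(mM)$ times in expectation. By Lem. 4, the triangle inequality and convexity, $A'$ is $(p,\kappa)$-stable with
$$\kappa=\frac{8\varepsilon\alpha n}{mM}.$$

On input $S$, the scheme $A'$ runs $A$ on $n$ i.i.d. examples from $P_S$. The error of any classifier under $P_S$ is at least $4\alpha$ times its error on $S$. So whenever $P_S\in\mathcal P_\zeta$, the expected training error of $A'$ is at most $1/4$. By Lem. 6, its overall expected training error is at most $0.35+o(1)$.

For large $K$, Lem. 8 therefore forces $\kappa>1/100$, that is,
$$n>\frac{mM}{800\,\varepsilon\alpha}.\tag{8}$$

**Choosing $m$.** The value $m_1=\lfloor(M/400)^{1/(p+1)}\rfloor$ is positive for large $K$ and admissible by Lem. 7(i). Next, let
$$m_2=\Big\lfloor\sqrt{\rho M/8}\Big\rfloor\ \text{ if }p=2,\qquad m_2=\big\lfloor\rho M^{1-1/q}/8\big\rfloor\ \text{ if }p=1 .$$
In both cases $T=m_2^p\le\rho M/8$, and $m_2/M\le M^{-1/q}$ once $q\ge2$. Lem. 7(ii) gives $\gamma\le20M^{-1/q}=20\cdot2^{-r/q}=o(1)$. For large $K$, $m_2$ is therefore admissible whenever it is positive.

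Insert $m=\max\{m_1,m_2\}$ into (8). Since $m\geq1$, rounding loses at most a factor 2. Both parts follow from $M=\Theta(K)$ and $q=\Theta(\log\log K)$. ∎

## F Proof of Thm. 9

We use two standard facts. For a convex $L$-Lipschitz loss, replacing one of $n$ examples moves the regularized minimizer by at most $2L/(\Lambda n)$. For a function with $\ell_2$-sensitivity $s$, Gaussian noise of standard deviation $\sigma=2s\sqrt{\ln(1.25/\delta)}/\varepsilon$ per coordinate gives $(\varepsilon,\delta)$-DP (Dwork & Roth, 2014, Thm. A.1).

If $\sigma\le1/(4\sqrt{2\lambda})$, this noise changes all $K$ scores of a test point by less than $1/4$, except with probability $2Ke^{-\lambda}=\alpha/4$. Let $f_k^*$ be the vectors of Def. 2 and $\eta_k$ their hinge risks, so that $\sum_k\eta_k\le\eta$.

**SVMs.** Both losses $\varphi$ are 1-Lipschitz and satisfy $(1-t)_+\le\varphi(t)\le(2-t)_+$. Set $\Lambda=\alpha/(16KB^2)$ and let $n\ge8/\Lambda$. Comparison with $2f_k^*$ bounds the expected training loss for class $k$ by $2\eta_k+2\Lambda B^2$.

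Suppose a test example has margin at most $1/4$ for class $k$. If we swap it into the training set, its margin is at most $1/4+2/(\Lambda n)\le1/2$, so its loss is at least $1/2$. By exchangeability and Markov's inequality, this has probability at most $4\eta_k+4\Lambda B^2$.

Summing over $k$, all margins exceed $1/4$ except with probability $3\alpha/4$. This proves the non-private bound. The $K$ models have joint sensitivity $2\sqrt K/(\Lambda n)$, and the condition on $\sigma$ gives the approximate-DP bound.

For pure DP, add to each model independent noise $\nu$ with density proportional to $\exp(-\varepsilon\Lambda n\|\nu\|/(2K))$. Each model is then $(\varepsilon/K)$-DP. The norm $\|\nu\|$ is $2K/(\varepsilon\Lambda n)$ times a $\mathrm{Gamma}(d,1)$ variable, which exceeds $2d+2\lambda$ with probability at most $e^{-\lambda}$. For $n>16K(d+\lambda)/(\varepsilon\Lambda)$, all noise vectors are thus shorter than $1/4$ except with probability $\alpha/8$.

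**Softmax.** Set $\Lambda=\alpha/(8K\lambda^2B^2)$ and let $n\ge8/\Lambda$. On an example where $f^*$ has total hinge loss $H$, the model $\lambda f^*$ has cross-entropy at most
$$\ln(1+Ke^{-2\lambda+\lambda H})\le\lambda H+Ke^{-2\lambda}.$$
The expected training loss of the minimizer is therefore at most
$$\lambda\eta+\frac{\alpha}{64}+\frac{\Lambda K\lambda^2B^2}2\le\frac{9\alpha}{64}.$$

The cross-entropy and the multi-class margin $\langle f_y,x\rangle-\max_{k\ne y}\langle f_k,x\rangle$ are both $\sqrt2$-Lipschitz in $f$. Swapping one example thus changes the margin by at most $4/(\Lambda n)\le1/2$. A margin of at most 1 implies a loss of at least $\ln(1+e^{-1})>1/4$.

As before, the test margin exceeds $1/2$ except with probability $9\alpha/16$. The sensitivity is $2\sqrt2/(\Lambda n)$, and the condition on $\sigma$ gives the stated bound. ∎

## G Proof of Thm. 10

Let $\mathcal H$ be the set of halfspace indicators on $\mathcal X$, so that $\ln|\mathcal H|=O(d^2)$ by Sauer's lemma. Both learners output an element of $\mathcal H^K$. By uniform convergence for finite classes, the expected test error exceeds the expected training error by at most $\sqrt{K\ln|\mathcal H|/(2n)}$.

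Let $h_k^*$ be the indicator of $\langle f_k^*,x\rangle>0$. In expectation, these indicators make at most $\eta n$ binary training mistakes in total. Set $\theta=\alpha/20$.

We use the exponential mechanism (McSherry & Talwar, 2007). For a cost of sensitivity $s$ on a finite set $\mathcal F$, it is $\varepsilon'$-DP, and with probability $1-\beta$ its excess cost is at most $(2s/\varepsilon')\ln(|\mathcal F|/\beta)$.

**(a)** Let $N(h)$ count the training features with $h(x)=1$. Ghazi et al. (2025) give an $(\varepsilon/2,\delta)$-DP algorithm whose estimates satisfy, with probability $1-\theta$,
$$|\hat N(h)-N(h)|\le\theta N(h)+W\quad\text{for all }h\in\mathcal H,$$
where $W$ is polynomial in $\log|\mathcal H|$, $\log|\mathcal X|$, $\log n$, $\log(1/\delta)$, $1/\varepsilon$ and $1/\theta$. Every learner runs this algorithm on the features, using the secret seed as its coins. All learners obtain the same $\hat N$.

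Let $n_k$ be the number of examples of class $k$, and let $N_k(h)$ count those with $h(x)=1$. Learner $k$ selects $h_k\in\mathcal H$ by the exponential mechanism with cost $\hat N(h)-2N_k(h)$ and $\varepsilon'=\varepsilon/4$. Given $\hat N$, this cost has sensitivity 2, and replacing one example affects at most two learners. The joint output is thus $(\varepsilon,\delta)$-DP.

The number of binary mistakes of $h$ for class $k$ is $e_k(h)=N(h)-2N_k(h)+n_k$, and $N(h)\le e_k(h)+n_k$. With probability $1-2\theta$, every $k$ therefore satisfies
$$(1-\theta)\,e_k(h_k)\le(1+\theta)\,e_k(h_k^*)+2\theta n_k+2W+W',$$
where $W'=(16/\varepsilon)\ln(K|\mathcal H|/\theta)$.

A multi-class mistake requires at least one binary mistake. Summing over $k$ bounds the expected training error by
$$2\eta+5\theta+\frac{3K(W+W')}n\le\frac\alpha2+\frac{3K(W+W')}n .$$
The stated sample size makes both the last term and the generalization gap at most $\alpha/4$.

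**(b)** Run the exponential mechanism on $\mathcal H^K$ with $\varepsilon'=\varepsilon$, using the number of multi-class training mistakes as the cost. The expected training error is at most $\eta+\theta+2\ln(|\mathcal H|^K/\theta)/(\varepsilon n)$. Adding the generalization gap gives error at most $\alpha$ at the stated sample size. ∎
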